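# An Elementary Convergence Proof for On-Policy Concurrent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that learns a zero-sum stochastic game by minimax-SARSA updates its action values from the joint actions actually played. Banerjee, Sen and Peng showed that these values converge to the minimax action values if the learner is minimax in the limit and its opponent is greedy in the limit. Their proof rests on a general stochastic approximation theorem and on the convergence of minimax-Q learning. We give a short proof that uses neither, and needs no martingale convergence theorem. It follows from one scalar fact, which we prove directly: a running average cannot end up above the conditional means of the quantities being averaged.

## 1 Introduction

Reinforcement learning in a competitive environment is commonly modeled by a zero-sum stochastic game [Shapley1953]. The minimax-Q algorithm [Littman1994] learns the action values of such a game off-policy, and is known to converge [Szepesvári and Littman1999]. Its on-policy counterpart is minimax-SARSA, whose convergence is the main theorem of [Banerjee *et al.*2004] (reported earlier in [Banerjee *et al.*2001]).

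The original proof has three ingredients. The first is a lemma of [Singh *et al.*2000] on asynchronous stochastic approximation, which extends a theorem of [Jaakkola *et al.*1994] and carries most of the difficulty. The second is a two-case estimate of the difference between the SARSA and minimax targets. The third is a comparison with two other learning processes, whose convergence is used to bound the action values.

The simplest alternative we know of would be to adapt a convergence proof for Q-learning. These proofs also import an almost sure convergence theorem. Tsitsiklis (1994) uses one for an auxiliary noise process, and then confines the iterates to shrinking boxes by induction. The elementary treatment in [Regehr and Ayoub2021] constructs an action-replay process and quotes the Robbins–Monro theorem. More recent accounts rely on the Robbins–Siegmund theorem [Zhang2025] or on martingale convergence [Belomestny *et al.*2026].

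Our proof has no auxiliary learning or noise process, no induction over epochs and no two-case estimate. From probability theory it uses only basic properties of conditional expectation and the fact that a nonnegative series with finite expectation is finite with probability 1 (w.p.1). A scalar lemma, applied to each table entry, shows that the limiting error $L$ satisfies $L\le\gamma L$, where $\gamma<1$ is the discount factor.

The devices in that lemma have precedents, and our contribution is their combination. The squared excess over a level appears in proofs of Dvoretzky's theorem [Dvoretzky1956, Robbins and Siegmund1971]. A slowly varying nonnegative sequence with a finite weighted sum was shown to vanish in [Alber *et al.*1998], and Orabona (2020) applies this principle to stochastic gradient descent. We obtain it by taking cubes, a discrete form of the argument in [Tao1997]. Closing a contraction argument with $L\le\gamma L$ is folklore.

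Section 2 fixes the model. Section 3 contains the complete proof, followed by notes on its scope and an application to Nash-SARSA. Section 4, which the main proof does not need, treats unbounded rewards. Section 5 concludes.

## 2 Multiagent Q-learning

We begin with the game as the learner sees it.

**Definition 1** *A two-agent stochastic game has finite sets $S$, $A$ and $O$ of states, learner's actions and opponent's actions, and a discount factor $\gamma\in[0,1)$. Each $x\in X=S\times A\times O$ has an expected reward $R(x)$ for the learner and a distribution $T(x,\cdot)$ of the next state. In a zero-sum game the opponent receives the negative of the learner's reward.*

For a table $Q:X\to\mathbb R$, let $Q(s)$ be the matrix $Q(s,\cdot,\cdot)$. We write $\|\cdot\|$ for the largest absolute entry, and $PD(A)$ for the set of probability distributions on $A$.

**Definition 2** *The minimax value of an $|A|\times|O|$ matrix $M$ is*
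$$\operatorname{val}M=\max_{\pi\in PD(A)}\ \min_{o\in O}\ \pi^TM(\cdot,o).$$

The value is monotone in $M$, and adding a constant to every entry adds that constant to the value. Hence
$$\min_{a,o}\,(M-M')(a,o)\ \le\ \operatorname{val}M-\operatorname{val}M'\ \le\ \max_{a,o}\,(M-M')(a,o).\tag{1}$$
The minimax action values $Q^*$ are the solution of
$$Q^*(x)=R(x)+\gamma\sum_{y\in S}T(x,y)\operatorname{val}Q^*(y).\tag{2}$$
There is exactly one solution, since by (1) the right side is a contraction. This is equation (7) of [Banerjee *et al.*2004], with the factor $\gamma$ that is missing there restored.

Moves are simultaneous. Let $x_t=(s_t,a_t,o_t)$, and let $P_t$ be the $\sigma$-field of the history up to and including the choice of $x_t$ and of the learning rate at step $t$. Given $P_t$, the reward $r_t$ has mean $R(x_t)$ and the state $s_{t+1}$ has distribution $T(x_t,\cdot)$. The learner and the opponent then select mixed actions $\pi_t$ and $\sigma_t$, which may depend on everything observed so far. Conditionally on all this, they draw $a_{t+1}\sim\pi_t$ and $o_{t+1}\sim\sigma_t$ independently.

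## 3 On-policy concurrent Q-learning

Starting from an arbitrary fixed lookup table $Q^0$, the on-policy learner applies the SARSA rule
$$Q^{t+1}(x)=(1-\alpha_t(x))\,Q^t(x)+\alpha_t(x)\,[\,r_t+\gamma Q^t(x_{t+1})\,],\tag{3}$$
where $\alpha_t(x)=0$ for $x\ne x_t$. The learning rates may depend on the history. For each $x$, the sequence $\alpha_t=\alpha_t(x)$ is required to satisfy
$$0\le\alpha_t\le1,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty\qquad\text{w.p.1.}\tag{4}$$

### 3.1 Minimax-SARSA learning

Let $M_t=Q^t(s_{t+1})$ be the current estimate of the next stage game. In this game the learner's mixed action guarantees the payoff
$$g_t=\min_o\ \pi_t^TM_t(\cdot,o).$$
Thus $\pi_t$ is a minimax strategy exactly when $g_t=\operatorname{val}M_t$, and $\sigma_t$ is a greedy reply exactly when $\pi_t^TM_t\sigma_t=g_t$. We ask only that the two expected shortfalls vanish.

**Definition 3** *The learner is minimax in the limit with infinite exploration (MLIE) if, w.p.1, every $x$ is visited infinitely often and*
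$$E\{\operatorname{val}M_t-g_t\mid P_t\}\to0.\tag{5}$$
*The opponent is greedy in the limit if, w.p.1,*
$$E\{\pi_t^TM_t\sigma_t-g_t\mid P_t\}\to0.\tag{6}$$

Banerjee *et al.* state these assumptions in words. The notes after the proof check that the conditions they use imply (5) and (6).

The theorem will follow from a lemma about a single running average.

**Lemma 1** *Let $P_t$ be increasing $\sigma$-fields, and let the real random variables $D_t,Y_t,\alpha_t$ satisfy*
$$D_{t+1}=D_t+\alpha_t(Y_t-D_t).$$
*Assume that $D_t$ and $\alpha_t$ are $P_t$-measurable, that all $|D_t|$ and $|Y_t|$ are bounded by one constant, and that (4) holds. Then w.p.1*
$$\limsup_t D_t\ \le\ \limsup_t E\{Y_t\mid P_t\}.$$

**Proof:** Put $m_t=E\{Y_t\mid P_t\}$, and let the constant $K$ bound $|Y_t-D_t|$. Fix a rational $c$ and an integer $n\ge 0$, and define
$$H_t=\max(D_t-c,\,0),\qquad \tau=\inf\Big\{t\ge n:\ m_t>c\ \text{ or }\ \sum_{k=n}^t\alpha_k^2>1\Big\}.$$
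On almost every path, each rational $c>\limsup m_t$ gives $\tau=\infty$ for some $n$. There are countably many pairs $(c,n)$, so it suffices to show that $H_t\to0$ w.p.1 on the event $\{\tau=\infty\}$.

We have $H_{t+1}\le|H_t+\alpha_t(Y_t-D_t)|$. For $n\le t<\tau$ we also have $H_t(m_t-D_t)\le H_t(c-D_t)=-H_t^2$. Squaring the first inequality therefore gives
$$E\{H_{t+1}^2\mid P_t\}\ \le\ H_t^2-2\alpha_tH_t^2+K^2\alpha_t^2$$
on the event $\{n\le t<\tau\}$, which belongs to $P_t$. Take expectations over this event and sum over $t$. The squares telescope and $\sum_{n\le t<\tau}\alpha_t^2\le1$, so
$$2\,E\Big\{\sum_{n\le t<\tau}\alpha_tH_t^2\Big\}\ \le\ E\{H_n^2\}+K^2\ <\ \infty.$$
Hence $\sum_t\alpha_tH_t^2<\infty$ on almost every path with $\tau=\infty$.

Fix such a path. Since $|H_{t+1}-H_t|\le K\alpha_t$,
$$|H_{t+1}^3-H_t^3|\ \le\ 3K\alpha_t\,(H_t+K\alpha_t)^2\ \le\ 6K\alpha_tH_t^2+6K^3\alpha_t^2 .$$
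The right side is summable, so $H_t^3$ converges, and so does $H_t$. The limit must be $0$, because $\sum_t\alpha_tH_t^2<\infty$ while $\sum_t\alpha_t=\infty$. [Q.E.D.]

We can now prove Theorem 1 of [Banerjee *et al.*2004].

**Theorem 1** *Suppose that the rewards are bounded, the learning rates satisfy (4), the learner is MLIE and the opponent is greedy in the limit. Then the tables $Q^t$ given by (3) converge w.p.1 to the solution $Q^*$ of (2).*

**Proof:** Choose a constant $B\ge\|Q^0\|$ with $|r_t|\le(1-\gamma)B$ for all $t$. As (3) is a convex combination, induction gives $\|Q^t\|\le B$.

The two actions are drawn independently, so subtracting (5) from (6) gives
$$e_t:=E\{Q^t(x_{t+1})-\operatorname{val}M_t\mid P_t\}=E\{\pi_t^TM_t\sigma_t-\operatorname{val}M_t\mid P_t\}\to0.\tag{7}$$

Put $\Delta^t=Q^t-Q^*$ and $Y_t=r_t+\gamma Q^t(x_{t+1})-Q^*(x_t)$. Both are uniformly bounded. Since $\alpha_t(x)=0$ unless $x=x_t$, rule (3) says that for every $x$
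$$\Delta^{t+1}(x)=\Delta^t(x)+\alpha_t(x)\,\big(Y_t-\Delta^t(x)\big).$$
By (2),
$$E\{Y_t\mid P_t\}=\gamma e_t+\gamma\,E\{\operatorname{val}Q^t(s_{t+1})-\operatorname{val}Q^*(s_{t+1})\mid P_t\},\tag{8}$$
and by (1) this is at most $\gamma|e_t|+\gamma\|\Delta^t\|$ in absolute value.

Let $L=\limsup_t\|\Delta^t\|$, which is finite. Lemma 1, applied to $\Delta^t(x)$ and to $-\Delta^t(x)$, gives $\limsup_t|\Delta^t(x)|\le\gamma L$ w.p.1. Taking the maximum over the finite set $X$ gives $L\le\gamma L$, so $L=0$. [Q.E.D.]

**Notes on the assumptions.** The policies enter the proof only through (4) and (7). Definition 3 covers the following ways of reading the original assumptions.

1. Suppose the learner follows a minimax strategy of $M_t$ except with probability $\epsilon_t(s_{t+1})$, where each $\epsilon_t(s)$ is $P_t$-measurable and tends to $0$. This is the $\epsilon$-minimax scheme of Banerjee *et al.* The expectation in (5) is then at most $2B\max_s\epsilon_t(s)$. The same estimate gives (6) for an $\epsilon$-greedy opponent.

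2. Case 1 of the original proof uses greedy play in the form
$$E\{M_t(a_{t+1},o_{t+1})-\min_oM_t(a_{t+1},o)\mid P_t\}\to0.$$
This implies (6), because $\sum_a\pi_t(a)\min_oM_t(a,o)\le g_t\le\pi_t^TM_t\sigma_t$. It is strictly stronger than (6): in matching pennies, uniform play by both agents satisfies (6) but makes this expectation $1$.

3. An opponent that is itself minimax for $M_t$ in the limit ensures $\limsup e_t\le0$. Adding (5) gives (6), since the expectation in (6) is nonnegative.

4. In zero-sum self-play with common learning rates, the opponent may consult its own table $Q_2^t$ in place of $-Q^t$. The sum $Q^t+Q_2^t$ obeys (3) with zero rewards, so its targets are bounded by $\gamma\|Q^t+Q_2^t\|$. It tends to $0$ by the last paragraph of the proof, and the choice of table does not affect (6).

5. One may assume instead that the shortfalls themselves tend to $0$ w.p.1. Then (5) and (6) hold, because $E\{Z_t\mid P_t\}\to0$ w.p.1 for any uniformly bounded sequence $Z_t$ that tends to $0$ w.p.1 [Blackwell and Dubins1962].

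The proof also yields a guarantee against opponents that are not greedy. Condition (5) alone gives $\liminf e_t\ge0$. Put $\ell=\liminf_t\min_x\Delta^t(x)$. Equation (8), the left inequality in (1), and Lemma 1 for $-\Delta^t(x)$ give $\ell\ge\gamma\ell$, so $\ell\ge0$. Thus, as long as (4) holds, an MLIE learner has $\liminf_tQ^t(x)\ge Q^*(x)$ w.p.1 against any opponent. Related one-sided bounds for noise-free recursions appear in [Arslantas *et al.*2023].

### 3.2 Nash-SARSA learning

For general-sum games, Banerjee *et al.* assume that both agents follow, in the limit, the same Nash equilibrium $(\pi_t^*,\sigma_t^*)$ of the current stage game. We write this as
$$E\{\|\pi_t-\pi_t^*\|+\|\sigma_t-\sigma_t^*\|\mid P_t\}\to0\qquad\text{w.p.1.}$$
Following [Hu and Wellman1998], they also assume that a deviation by the opponent cannot lower the learner's payoff.

This case needs no separate convergence argument. By the last assumption, $\pi_t^*$ guarantees the learner its equilibrium payoff. By the Nash property, no strategy earns more against $\sigma_t^*$. Therefore $\pi_t^{*T}M_t\sigma_t^*=\operatorname{val}M_t$, and (7) holds. With bounded rewards and (4), the proof of Theorem 1 gives $Q^t\to Q^*$ w.p.1. For the same reason, $Q^*$ is the learner's table at any fixed point of Nash learning whose stage equilibria satisfy the deviation assumption.

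## 4 Unbounded rewards

The original theorem asks for rewards that are bounded and of finite variance. If one is willing to quote martingale convergence, the assumption $\mathrm{Var}\{r_t\mid P_t\}\le C$, for a constant $C$, suffices by itself. The result needed is that a series $\sum_t\xi_t$ of square-integrable martingale differences converges w.p.1 on the event $\sum_tE\{\xi_t^2\mid P_t\}<\infty$ [Williams1991, Section 12.13].

First, the boundedness assumption in Lemma 1 can be replaced by the following: each $Y_t$ is square-integrable, and $\sup_t\mathrm{Var}\{Y_t\mid P_t\}<\infty$ w.p.1. We use the perturbed state device of stochastic approximation [Kushner and Yin2003]. By the quoted result, the tails $z_t=\sum_{k\ge t}\alpha_k(Y_k-m_k)$ exist and tend to $0$. The sequence $Z_t=D_t+z_t$ satisfies
$$Z_{t+1}=(1-\alpha_t)Z_t+\alpha_t(m_t+z_t).$$
If $c>\limsup m_t$, then $Z_{t+1}-c\le(1-\alpha_t)(Z_t-c)$ for all large $t$. Since $\sum_t\alpha_t=\infty$, we get $\limsup D_t=\limsup Z_t\le c$.

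Second, the tables remain bounded along almost every path. Put $W^0=0$ and
$$W^{t+1}(x)=W^t(x)+\alpha_t(x)\big(r_t-W^t(x)\big).$$
The extended lemma, applied to $\pm W^t(x)$, gives $w=\sup_t\|W^t\|<\infty$ w.p.1. The difference $U^t=Q^t-W^t$ satisfies
$$U^{t+1}(x)=(1-\alpha_t(x))\,U^t(x)+\alpha_t(x)\,\gamma\,(U^t+W^t)(x_{t+1}),$$
so $\|U^t\|\le\max\{\|Q^0\|,\,w/(1-\gamma)\}$ by induction. Hence $\sup_t\|Q^t\|<\infty$ w.p.1.

Finally, each $Q^t$ is square-integrable by induction, and the targets in the proof of Theorem 1 have $\mathrm{Var}\{Y_t\mid P_t\}\le2C+2\|Q^t\|^2$. That proof now applies from (7) onward, with the extended lemma in place of Lemma 1.

## 5 Conclusion and future work

Each entry of the minimax-SARSA error table is a running average, and the conditional means of its targets are asymptotically at most $\gamma$ times the largest error. Lemma 1 turns this observation into convergence by one telescoping sum and one inequality for cubes. The argument uses the lookup table representation and the one-step form of the update. Whether a similarly direct analysis exists for the minimax-Q($\lambda$) and minimax-SARSA($\lambda$) algorithms discussed by Banerjee *et al.* is a natural next question.

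## References

[Alber *et al.*1998] Ya. I. Alber, A. N. Iusem, and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81:23–35, 1998.

[Arslantas *et al.*2023] Y. Arslantas, E. Yuceel, Y. Yalin, and M. O. Sayin. Convergence of heterogeneous learning dynamics in zero-sum stochastic games. arXiv:2311.00778, 2023.

[Banerjee *et al.*2001] B. Banerjee, S. Sen, and J. Peng. Fast concurrent reinforcement learners. In *Proceedings of the Seventeenth International Joint Conference on Artificial Intelligence*, 2001.

[Banerjee *et al.*2004] B. Banerjee, S. Sen, and J. Peng. On-policy concurrent reinforcement learning. *Journal of Experimental and Theoretical Artificial Intelligence*, 16(4):245–260, 2004.

[Belomestny *et al.*2026] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

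[Blackwell and Dubins1962] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33:882–886, 1962.

[Dvoretzky1956] A. Dvoretzky. On stochastic approximation. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 39–55, 1956.

[Hu and Wellman1998] J. Hu and M. P. Wellman. Multiagent reinforcement learning: Theoretical framework and an algorithm. In *Proceedings of the Fifteenth International Conference on Machine Learning*, pages 242–250, 1998.

[Jaakkola *et al.*1994] T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6:1185–1201, 1994.

[Kushner and Yin2003] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

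[Littman1994] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *Proceedings of the Eleventh International Conference on Machine Learning*, pages 157–163, 1994.

[Orabona2020] F. Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.

[Regehr and Ayoub2021] M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

[Robbins and Siegmund1971] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[Shapley1953] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

[Singh *et al.*2000] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.

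[Szepesvári and Littman1999] C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8):2017–2059, 1999.

[Tao1997] G. Tao. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5):698, 1997.

[Tsitsiklis1994] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[Williams1991] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[Zhang2025] S. Zhang. Towards formalizing reinforcement learning theory: A Robbins–Siegmund approach. arXiv:2511.03618, 2025.
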